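\documentclass[preprint,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\1}{\mathbf{1}_n}

\begin{document}

\title{\Large Elementary derivation of the eigenvalue statistics for the sum of two complex Wishart matrices, one with scalar covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Kumar found the joint and marginal eigenvalue densities for the sum of two independent $n\times n$ complex Wishart matrices, one with scalar covariance and the other with arbitrary positive definite covariance. We give a short, self-contained proof of both formulas. A single identity, describing the addition of an isotropic Gaussian matrix of rank one, takes care of both summands, and the rest is partial fractions and differentiation. No group integral, Weyl integration formula or previously known eigenvalue density is used. The summand with arbitrary covariance must have at least $n$ degrees of freedom, while the other may have any positive number. Repeated eigenvalues of the covariance matrix are covered by the same calculation.
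\end{abstract}

\maketitle

\section{Introduction}

A Wishart matrix is a sum of outer products of independent Gaussian vectors with a common covariance. Its distribution was found by Wishart for real vectors~\cite{Wishart} and by Goodman for complex ones~\cite{Goodman}. Its eigenvalues are basic objects in multivariate analysis~\cite{James}, wireless communication~\cite{Telatar} and finance~\cite{Laloux}. When samples from two populations are combined, as in the Behrens--Fisher problem~\cite{Nel}, one meets a sum of two such matrices with different covariances. In general this sum is neither Wishart distributed nor invariant under a change of basis.

Kumar~\cite{Kumar} determined the joint and marginal eigenvalue densities of the sum in the complex case, when one covariance is scalar, that is, a multiple of the identity. He wrote the matrix density as a hypergeometric function of matrix argument and removed the eigenvectors with an extension~\cite{Orlov} of the Harish-Chandra--Itzykson--Zuber (HCIZ) integral. Akemann, Checinski and Kieburg~\cite{ACK} rederived the joint density and computed its correlation kernel.

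The shortest proofs known to us come from the theory of polynomial ensembles, and have two separate parts. One part describes the effect of adding the summand with scalar covariance. Kuijlaars and Rom\'an~\cite[Cor.~3.2]{KR} obtain it from the Weyl integration formula, the HCIZ integral and a spherical transform. It also follows by iterating a rank-one result of Kuijlaars~\cite[Prop.~5.1]{Kuijlaars}. The other part is the eigenvalue density of the summand with arbitrary covariance. This requires either the Weyl and HCIZ formulas, or a recursion in the dimension based on a second transition law, for matrices with a multiple zero eigenvalue~\cite{Forrester,DEKV} (see also~\cite[Prop.~5.2]{Kuijlaars}).

Here we show that one rank-one identity, Eq.~\eqref{rankone}, used in the fixed dimension $n$, does the work of both parts. It evaluates a determinantal transform of a \emph{square} block of the correlated data matrix as a product. The columns outside that block merely differentiate the transform, and the summand with scalar covariance merely multiplies it. One further differentiation gives the Laplace transform of the eigenvalues. We obtain Kumar's joint density and his main result, the marginal density, as Eqs.~\eqref{JPD} and~\eqref{marginal}. They hold for at least $n$ degrees of freedom in the correlated summand, at least one in the other, and any multiplicities in the covariance matrix.

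The contribution is this shortened route, and we claim no priority for the final formulas or the individual tools. The change of variables behind Eq.~\eqref{rankone} is of the type used by Anderson~\cite{Anderson}, and it gives the rank-one transition law of Forrester and Rains~\cite{FR}. The identity itself is equivalent to the normalization of a Markov kernel of Dieker and Warren~\cite[Sec.~2.2]{DW}. We prove it in full. Our transform is the spherical transform of Ref.~\cite{KR} up to normalization, although we never use its group-theoretic meaning, and its inversion is in the spirit of the derivative principle~\cite{CDKW}. Building a correlated Wishart matrix one variance at a time is the idea of Refs.~\cite{Forrester,DEKV}.

\section{Transform of the sum of two complex Wishart matrices}

Let $A$ and $B$ be independent complex matrices of sizes $n\times n_A$ and $n\times n_B$, with densities proportional to $e^{-\tr(A^\dag\Sigma_A^{-1}A)}$ and $e^{-\tr(B^\dag\Sigma_B^{-1}B)}$. We study
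\begin{equation}
\label{model}
H=AA^\dag+BB^\dag,\qquad
\Sigma_A=\sigma_A\1>0,\quad \Sigma_B>0,\quad n_A\ge1,\quad n_B\ge n .
\end{equation}
Since $A$ is invariant in law under left multiplication by a unitary matrix, we may assume that $\Sigma_B=\diag(\sigma_1,\dots,\sigma_n)$. We put
\[
\nu=n_B-n,\qquad r_k=\#\{l\le k:\ \sigma_l=\sigma_k\},\qquad
\Delta(x)=\prod_{j>k}(x_j-x_k).
\]
Thus all $r_k$ equal $1$ when the $\sigma_k$ are distinct. The sign $\propto$ denotes equality up to a nonzero factor depending only on the dimensions and covariances. In $n\times n$ determinants the indices run from $1$ to $n$.

For $s\in(0,\infty)^n$ and an $n\times n$ Hermitian matrix $M\ge0$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$, define
\begin{equation}
\label{Psi}
\Psi_s(M)=\frac{\det[e^{-s_j\lambda_k}]}{\Delta(\lambda)}
=\det\left[\frac{(-s_j)^{k-1}}{(k-1)!}\int e^{-s_j(t_1\lambda_1+\dots+t_k\lambda_k)}\,d\omega_k(t)\right].
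\end{equation}
Here $\omega_k$ is the uniform probability measure on the simplex $t_i\ge0$, $t_1+\dots+t_k=1$. The second form results from replacing column $k$ by the divided difference at $\lambda_1,\dots,\lambda_k$, written as its usual simplex integral~\cite{deBoor}. It serves as the definition when eigenvalues coincide, and it shows that $\Psi_s(M)$ is bounded and continuous in $M$, with
\begin{equation}
\label{zero}
\Psi_s(0)\propto\Delta(s).
\end{equation}
It also shows that each $s$-derivative is continuous in $M$ and bounded by a polynomial in $s$ and $\tr M$. We may therefore differentiate under all the expectations below. Expanding the first form over permutations $\pi$ gives
\begin{align}
(-\partial_{s_1})^\nu\cdots(-\partial_{s_n})^\nu\,\Psi_s(M)&=(\det M)^\nu\,\Psi_s(M),
\label{D1}\\
\Delta(-\partial_s)\,\Psi_s(M)&=\sum_{\pi}e^{-\sum_j s_j\lambda_{\pi(j)}} ,
\label{D2}
\end{align}
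first for distinct eigenvalues, and then for all $M\ge0$ by continuity.

The identity on which everything rests is the following. \emph{If $v\in\mathbb{C}^n$ has density proportional to $e^{-v^\dag v/\tau}$, where $\tau>0$, then for every fixed $M\ge0$}
\begin{equation}
\label{rankone}
\E\Psi_s(M+vv^\dag)=\Psi_s(M)\prod_{j=1}^n\frac1{1+\tau s_j}.
\end{equation}

Both sides are continuous in $M$, and the law of $v$ is unitarily invariant. To prove the identity we may thus take $M=\diag(\lambda_1,\dots,\lambda_n)$ with $\lambda_1<\dots<\lambda_n$. Set $\lambda_{n+1}=\infty$, $\chi(z)=\prod_k(z-\lambda_k)$ and $\chi_k(z)=\chi(z)/(z-\lambda_k)$. The variables $\xi_k=|v_k|^2$ are independent exponentials of mean $\tau$, and the characteristic polynomial of $M+vv^\dag$ is
\begin{equation}
\label{char}
Q(z)=\prod_{k}(z-\mu_k)=\chi(z)-\sum_{k}\xi_k\,\chi_k(z).
\end{equation}
Every real monic $Q$ of degree $n$ has this form for exactly one $\xi\in\mathbb{R}^n$, namely $\xi_k=-Q(\lambda_k)/\chi'(\lambda_k)$. Since $\chi'(\lambda_k)$ has sign $(-1)^{n-k}$, all $\xi_k$ are positive exactly when $Q$ has one root in each interval $(\lambda_k,\lambda_{k+1})$. Hence $\mu\mapsto\xi$ is a smooth bijection from the box $\prod_k(\lambda_k,\lambda_{k+1})$ onto $(0,\infty)^n$.

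Differentiating Eq.~\eqref{char} gives $\sum_k\chi_k\,d\xi_k=\sum_kQ_k\,d\mu_k$, where $Q_k(z)=Q(z)/(z-\mu_k)$. The matrix of coefficients of $\chi_1,\dots,\chi_n$ has determinant $\pm\Delta(\lambda)$, because its product with the Vandermonde matrix is the diagonal matrix $[\chi_k(\lambda_j)]$, of determinant $\pm\Delta(\lambda)^2$. In the same way the $Q_k$ give $\pm\Delta(\mu)$. Consequently
\[
d\xi=\frac{\Delta(\mu)}{\Delta(\lambda)}\,d\mu ,\qquad
\sum_k\xi_k=\sum_k(\mu_k-\lambda_k),
\]
where the second relation comes from taking traces. The factor $\Delta(\mu)$ cancels the denominator of $\Psi_s(M+vv^\dag)$, and each $\mu_k$ can be integrated in its own column:
\[
\E\Psi_s(M+vv^\dag)=\frac{e^{\sum_k\lambda_k/\tau}}{\Delta(\lambda)}
\det\left[\frac1\tau\int_{\lambda_k}^{\lambda_{k+1}}e^{-(s_j+1/\tau)x}\,dx\right].
\]
Add to each column all the columns on its right. The upper limits become $\infty$ and the entries become $e^{-(s_j+1/\tau)\lambda_k}/(1+\tau s_j)$. This proves Eq.~\eqref{rankone}.

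We now compute $\E\Psi_s(H)$ in three steps. First, let $B_0$ consist of the first $n$ columns of $B$. As $B_0$ is square, $B_0B_0^\dag$ has the same eigenvalues as $B_0^\dag B_0=\sum_kv_kv_k^\dag$, where $v_k^\dag$ is row $k$ of $B_0$. The $v_k$ are independent, and $v_k$ is of the type in Eq.~\eqref{rankone} with $\tau=\sigma_k$. Applying that identity $n$ times, and then Eq.~\eqref{zero}, we find
\begin{equation}
\label{square}
\E\Psi_s(B_0B_0^\dag)\propto\frac{\Delta(s)}{\prod_{j,l}(1+\sigma_ls_j)}
=\det\left[\frac{s_j^{k-1}}{\prod_l(1+\sigma_ls_j)}\right]
\propto\det\left[(1+\sigma_ks_j)^{-r_k}\right].
\end{equation}
The last step is a change of basis. By partial fractions, the $n$ functions $x^{k-1}/\prod_l(1+\sigma_lx)$ span the same space as the $n$ functions $(1+\sigma_kx)^{-r_k}$.

Second, the law of $BB^\dag$ is that of $B_0B_0^\dag$ weighted by the $\nu$th power of the determinant and renormalized. This familiar property of the Wishart distribution follows by scaling. For $n\times p$ matrices $X$ and $K>0$, the substitution $X\to K^{-1/2}X$ gives
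\[
\int dX\,\det(XX^\dag)^{q}\,e^{-\tr(KXX^\dag)}\propto(\det K)^{-p-q}.
\]
Take $K=\Sigma_B^{-1}+S$ with $S>0$. The choices $(p,q)=(n_B,0)$ and $(n,\nu)$ show that both laws have Laplace transform proportional to $\det(\Sigma_B^{-1}+S)^{-n_B}$, so they coincide. By Eq.~\eqref{D1}, we obtain the transform of $BB^\dag$ by differentiating Eq.~\eqref{square} $\nu$ times in each $s_j$:
\begin{equation}
\label{rect}
\E\Psi_s(BB^\dag)\propto\det\left[(1+\sigma_ks_j)^{-\nu-r_k}\right].
\end{equation}

Third, $AA^\dag$ is a sum of $n_A$ independent terms $vv^\dag$ with $\tau=\sigma_A$, one for each column of $A$. Conditioning on $B$ and using Eq.~\eqref{rankone} another $n_A$ times, we arrive at
\begin{equation}
\label{transform}
\E\Psi_s(H)\propto\det\left[(1+\sigma_As_j)^{-n_A}(1+\sigma_ks_j)^{-\nu-r_k}\right].
\end{equation}

\section{Joint and marginal densities of eigenvalues}

Each entry in Eq.~\eqref{transform} is the Laplace transform of a convolution of two gamma densities. To express these convolutions in the notation of Ref.~\cite{Kumar}, put
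\[
m=n_A+\nu,\qquad \alpha=\nu+1,\qquad \gamma=m+1,\qquad
\theta_k=\sigma_A^{-1}-\sigma_k^{-1},
\]
and let $d\beta(t)\propto t^{\nu}(1-t)^{n_A-1}dt$ be a probability measure on $[0,1]$. Euler's integrals for the scalar hypergeometric functions read
\begin{equation}
\label{Euler}
{}_1F_1(\alpha;\gamma;z)=\int e^{zt}\,d\beta(t),\qquad
{}_2F_1(\alpha,b;\gamma;z)=\int(1-zt)^{-b}\,d\beta(t),
\end{equation}
the second for $z<1$. A superscript $(r)$ will denote the $r$th derivative in $z$. With the substitution $y=t\lambda$, the convolution belonging to column $k$ becomes
\[
\int_0^\lambda(\lambda-y)^{n_A-1}e^{-(\lambda-y)/\sigma_A}\,y^{\nu+r_k-1}e^{-y/\sigma_k}\,dy
\ \propto\ w_k(\lambda):=\lambda^me^{-\lambda/\sigma_A}f_k(\lambda),
\]
where
\begin{equation}
\label{f}
f_k(\lambda)=\lambda^{r_k-1}\,{}_1F_1^{(r_k-1)}(\alpha;\gamma;\theta_k\lambda).
\end{equation}
Equation~\eqref{transform} therefore says that
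\[
\E\Psi_s(H)\propto\int_{(0,\infty)^n}e^{-\sum_js_jx_j}\det[w_k(x_j)]\,dx .
\]

Apply $\Delta(-\partial_s)$ to both sides. By Eq.~\eqref{D2}, the left side becomes $n!$ times the Laplace transform of the eigenvalues of $H$, listed in uniformly random order. On the right the integrand gains the factor $\Delta(x)$, and $\Delta(x)\det[w_k(x_j)]$ is integrable because the $w_k$ decay exponentially. A finite signed measure on $[0,\infty)^n$ is determined by its Laplace transform. Hence, under the assumptions~\eqref{model}, the eigenvalues have the joint density
\begin{equation}
\label{JPD}
P(\lambda_1,\dots,\lambda_n)=C\,\Delta(\lambda)\prod_{l=1}^n\lambda_l^me^{-\lambda_l/\sigma_A}\,\det[f_k(\lambda_j)],
\qquad \lambda_l>0 .
\end{equation}

The constant $C$ and the marginal density follow from one standard expansion. Define
\begin{equation}
\label{gh}
g_j(\lambda)=\frac{\lambda^{j-1}}{\Gamma(m+j)},\qquad
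h_{jk}=\sigma_A^{m+j+r_k-1}\,{}_2F_1^{(r_k-1)}\Big(\alpha,m+j;\gamma;1-\frac{\sigma_A}{\sigma_k}\Big).
\end{equation}
For $\theta<\sigma_A^{-1}$, Eq.~\eqref{Euler} gives
\begin{align*}
\int_0^\infty g_j(\lambda)\,\lambda^me^{-\lambda/\sigma_A}\,{}_1F_1(\alpha;\gamma;\theta\lambda)\,d\lambda
&=\int(\sigma_A^{-1}-\theta t)^{-m-j}\,d\beta(t)\\
&=\sigma_A^{m+j}\,{}_2F_1(\alpha,m+j;\gamma;\sigma_A\theta).
\end{align*}
Differentiating $r_k-1$ times at $\theta=\theta_k$ shows that $h_{jk}=\int_0^\infty g_jw_k\,d\lambda$.

Now $P\propto\det[g_j(\lambda_i)]\det[w_k(\lambda_i)]$. Expand the two determinants over permutations $\pi$ and $\rho$, and integrate over $\lambda_2,\dots,\lambda_n$. The terms with $\pi(1)=j$ and $\rho(1)=k$ produce $(n-1)!$ copies of the cofactor $\cof_{jk}h$, so that
\begin{equation}
\label{cofactor}
\int\det[g_j(\lambda_i)]\det[w_k(\lambda_i)]\,d\lambda_2\cdots d\lambda_n
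=(n-1)!\sum_{j,k}g_j(\lambda_1)\,w_k(\lambda_1)\cof_{jk}h .
\end{equation}
The integral of this over $\lambda_1$ is $n!\det h$. Since $P$ has total mass one, $\det h\ne0$ and
\begin{equation}
\label{C}
C^{-1}=n!\,\det h\,\prod_{l=1}^n\Gamma(m+l).
\end{equation}
Finally, the sum in Eq.~\eqref{cofactor} is minus the determinant of $h$ bordered by the $g_j$ and the $w_k$. Under the assumptions~\eqref{model}, the marginal density of an eigenvalue is thus
\begin{equation}
\label{marginal}
p(\lambda)=-\frac{\lambda^me^{-\lambda/\sigma_A}}{n\det h}\,
\det\begin{bmatrix}
0&[f_k(\lambda)]_{k=1,\dots,n}\\[2pt]
[g_j(\lambda)]_{j=1,\dots,n}&[h_{jk}]_{j,k=1,\dots,n}
\end{bmatrix},\qquad\lambda>0,
\end{equation}
with $f_k$, $g_j$ and $h_{jk}$ given by Eqs.~\eqref{f} and~\eqref{gh}. This completes the proof.

For distinct $\sigma_k$ we have $r_k=1$, and Eqs.~\eqref{JPD}, \eqref{C} and~\eqref{marginal} are exactly the joint density, the normalization and the main result of Ref.~\cite{Kumar}. For $\sigma_1=\dots=\sigma_n$ we have $r_k=k$, and Eq.~\eqref{marginal} is the degenerate formula given there. Intermediate multiplicities, left there to a limiting procedure, are included as well. As a check, $\Sigma_B=\Sigma_A$ gives $f_k\propto\lambda^{k-1}$, and Eq.~\eqref{JPD} reduces to the Laguerre unitary ensemble, as it should.

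\section{Summary and discussion}

We have proved Kumar's eigenvalue formulas for the ensemble~\eqref{model}. The eigenvalues enter through just one change of variables, from the coefficients of a polynomial to its roots. In comparison with the route through Ref.~\cite{KR}, the Weyl and HCIZ formulas are not needed. In comparison with the route through Ref.~\cite{Kuijlaars}, there is no separate derivation for the correlated summand, no second transition law, and no composition of determinantal kernels. The proof also explains the hypergeometric weights: $w_k$ is proportional to the density of a sum of two independent gamma variables, one from each summand.

Two restrictions are essential to the method. The entries must be complex, so that the $\xi_k$ are exponential, and $\Sigma_A$ must be scalar, so that the columns of $A$ are isotropic. The argument says nothing about the eigenvalues for real matrices or for two arbitrary covariances. For the latter problem see Ref.~\cite{ACK}.

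\section*{Appendix}

Reference~\cite{Kumar} also gives the density of the matrix $H$ itself, for arbitrary $\Sigma_A,\Sigma_B>0$ and $n_A,n_B\ge n$. We did not use it above. For completeness we obtain it by the classical convolution argument (see Ref.~\cite{GN} for real matrices).

For $p\ge n$ degrees of freedom and covariance $\Sigma$, the complex Wishart density on $W>0$ is~\cite{Goodman}
\[
\frac{(\det W)^{p-n}e^{-\tr(\Sigma^{-1}W)}}{\Gamma_n(p)(\det\Sigma)^p},\qquad
\Gamma_n(p)=\pi^{n(n-1)/2}\prod_{j=1}^n\Gamma(p-j+1).
\]
The confluent hypergeometric function of a Hermitian matrix $X$ is given by the Euler-type integral used in Ref.~\cite{Kumar}, which may be taken as its definition:
\[
{}_1F_1(b;a+b;X)=\frac{\Gamma_n(a+b)}{\Gamma_n(a)\Gamma_n(b)}
\int_{0<T<\1}\!\!dT\,(\det T)^{b-n}\det(\1-T)^{a-n}e^{\tr(XT)} .
\]
It depends only on the eigenvalues of $X$. Multiply the density of $AA^\dag$ at $H-W$ by that of $BB^\dag$ at $W$, and integrate over $0<W<H$. The substitution $W=H^{1/2}TH^{1/2}$ has Jacobian $(\det H)^n$ and leads to the integral above, with $a=n_A$, $b=n_B$ and $X=H^{1/2}(\Sigma_A^{-1}-\Sigma_B^{-1})H^{1/2}$. This $X$ has the same eigenvalues as $(\Sigma_A^{-1}-\Sigma_B^{-1})H$. Hence
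\[
\mathcal{P}_H(H)=\frac{(\det H)^me^{-\tr(\Sigma_A^{-1}H)}\,
{}_1F_1\big(n_B;n_A+n_B;(\Sigma_A^{-1}-\Sigma_B^{-1})H\big)}
{\Gamma_n(n_A+n_B)\,(\det\Sigma_A)^{n_A}(\det\Sigma_B)^{n_B}} .
\]
Interchanging $A$ and $B$ gives the second form in Ref.~\cite{Kumar}.

\end{document}
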